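# A Short Derivation of the Observational Partial Order for Three Visible Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** A causal structure observationally dominates another when it can reproduce every distribution of the visible variables that the other can produce. Ansanelli, Wolfe and Spekkens determined this order completely for three visible variables: the 72 structures consistent with a fixed nodal ordering form fifteen equivalence classes, with an explicit order among them. Here we give a short, self-contained proof. All of the equivalences come from one local exchange of links, justified by the chain rule. All of the nondominances come from four distributions built from two fair bits. The argument needs no enumeration of graphs and no external theorem. It also needs no nodal ordering, and so gives the order on all 21 classes of three-node structures. Two appendices reprove that exactly five of the fifteen classes have inequality constraints, and reprove the Strong Facet-Adding rule.

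## 1 Introduction

When a system can be watched but not manipulated, all evidence about its causal structure lies in the joint distribution of its visible variables. Two structures that realize the same distributions cannot be told apart by such evidence. If one realizes only some of the distributions of the other, it is the easier one to falsify. It is therefore natural to order causal structures by inclusion of their sets of realizable distributions.

Evans [2] showed that, for this purpose, any structure with latent variables can be replaced by a finite object called an mDAG. He also reduced the three-node mDAGs to eight types up to relabelling. Three of these types have been studied as settings for quantum-classical gaps [10]. Ansanelli, Wolfe and Spekkens [1] completed the three-node classification by proving which classes are distinct and which dominate which. Their theorem is the subject of this paper.

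The proof in Ref. [1] draws on a collection of general rules. The equivalences are found by applying structural dominance, the edge-adding rule of Ref. [3] and a facet-adding rule across the 72 mDAGs, with one class worked out in the text. The nondominances are then accumulated in successive passes. These rely on a skeleton criterion [2, 4], on the soundness and completeness of d-separation [5], on a common-ancestor theorem [6], and on supports excluded by the instrumental inequality [7]. We know of no other derivation of the full order.

Two observations allow a shorter route. First, when one pair of nodes is unlinked, each of the two remaining links can be simplified without reference to the other, and only three kinds of link are left. The class can then be read off the graph. Second, once the nodal ordering is dropped, the problem is symmetric in the three nodes. Symmetry and transitivity reduce all of the nondominances to four, each of which has a direct proof of a few lines.

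Several ingredients have precedents. Lemma 1 is the single-node case of Evans's rule [2, Proposition 6.1], and Ref. [1] remarks that this rule suffices for the three-node equivalences. The last step in our proof of it is the idea behind the edge-adding rule of Ref. [3]. In Lemma 2, tests (i) and (iii) are standard, and the impossibility in test (ii) is known from Refs. [6, 8]. The distribution in test (iv) is, up to relabelling, one used in Ref. [1]. We exclude it by the kind of reasoning that underlies Refs. [7, 9]. Our contribution is the reduction of the whole theorem to these few facts, all of which we prove from the definitions.

Section 2 gives the definitions and Section 3 states the theorem. Sections 4 and 5 prove the two lemmas, Section 6 derives the theorem from them, and Section 7 concludes. The appendices treat two further results of Ref. [1] and are not used in the main proof.

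## 2 Preliminaries

### 2.1 mDAGs

**Definition 1 (mDAG [2]).** An *mDAG* is a directed acyclic graph together with a family of nonempty sets of nodes, called *faces*. Every singleton is a face, and every nonempty subset of a face is a face. The maximal faces are called *facets*.

Two nodes $u,v$ are *linked* if an arrow joins them or if $\{u,v\}$ is a face. We write their link as follows:

- $u\to v$ if there is an arrow from $u$ to $v$ and $\{u,v\}$ is not a face;
- $u\leftrightarrow v$ if $\{u,v\}$ is a face and there is no arrow;
- $u\Rightarrow v$ if there is an arrow from $u$ to $v$ and $\{u,v\}$ is a face.

An mDAG is *consistent* with an ordering of its nodes if every arrow points from an earlier node to a later one.

### 2.2 Realizability and Observational Dominance

All variables take finitely many values.

**Definition 2 (Realizable distribution).** A *model* on an mDAG attaches to each face a random variable of arbitrary cardinality, called its *source*. The sources are independent. A node $v$ *reads* the sources of the faces that contain it. Its variable $X_v$ is a function of its *inputs*, which are these sources and the variables of its parents. A distribution is *realizable* if it is the joint distribution of the $X_v$ in some model.

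Ref. [1] uses one latent variable per facet and one error variable per node. This gives the same distributions. The error variables are the singleton sources, and any other source can be merged into that of a facet containing its face.

Averaging over the singleton sources gives

$$
P(x)=\sum_{\lambda}\ \prod_{|F|\ge 2}p_F(\lambda_F)\ \prod_v p_v\big(x_v \mid x_{\mathrm{pa}(v)},\,(\lambda_F)_{F\ni v,\ |F|\ge2}\big), \tag{1}
$$

where $F$ runs over faces. Any conditional distributions $p_v$ can occur here. Indeed, the singleton source of $v$ can be a table holding one sample for each value of the other inputs of $v$.

**Definition 3 (Observational dominance and equivalence).** For mDAGs $G$ and $H$ on the same nodes, we write $G\succeq H$ if $G$ realizes every distribution that $H$ realizes, for all cardinalities of the $X_v$. We write $G\cong H$ if $G\succeq H$ and $H\succeq G$.

A node may ignore an input. Hence $G\succeq H$ whenever $H$ is obtained from $G$ by deleting arrows or faces.

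## 3 The Observational Partial Order for 3-node mDAGs

Let the nodes be $a,b,c$, and let $(u,w,v)$ range over their six orderings. The following table defines 21 mDAGs, which we call the *representatives*.

| Name | mDAG | Number |
|---|---|---|
| $\mathtt{Factorizing}$ | no links | 1 |
| $\mathtt{Pair}(uw)$ | $u\leftrightarrow w$, with $v$ isolated | 3 |
| $\mathtt{Fork}(w)$ | $u\leftarrow w\to v$ | 3 |
| $\mathtt{Collider}(w)$ | $u\leftrightarrow w\leftrightarrow v$ | 3 |
| $\mathtt{Instrumental}(uwv)$ | $u\leftrightarrow w\Rightarrow v$ | 6 |
| $\mathtt{Evans}(w)$ | $u\Leftarrow w\Rightarrow v$ | 3 |
| $\mathtt{Triangle}$ | no arrows; facets $\{a,b\},\{a,c\},\{b,c\}$ | 1 |
| $\mathtt{Saturated}$ | no arrows; facet $\{a,b,c\}$ | 1 |

Let $\le$ be the partial order on the representatives generated by the following relations, taken for all $(u,w,v)$:

$$
\begin{gathered}
\mathtt{Factorizing}<\mathtt{Pair}(uw)<
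\left\{\begin{matrix}\mathtt{Fork}(w)\\ \mathtt{Collider}(w)\end{matrix}\right\}
<\mathtt{Instrumental}(uwv)<\mathtt{Evans}(w)<\mathtt{Saturated},\\[4pt]
\mathtt{Collider}(w)<\mathtt{Triangle}<\mathtt{Saturated}.
\end{gathered}\tag{2}
$$

**Theorem 1 (Observational partial order on three nodes).**

1. *Every mDAG on $\{a,b,c\}$ is observationally equivalent to exactly one representative. For representatives $G$ and $H$, we have $G\succeq H$ if and only if $H\le G$.*
2. *The 72 mDAGs consistent with the ordering $(a,b,c)$ form the following fifteen classes.*

| Class | mDAGs in each | Classes immediately below |
|---|---|---|
| $\mathtt{Saturated}$ | 34 | $\mathtt{Triangle}$, $\mathtt{Evans}(a)$, $\mathtt{Instrumental}(abc)$ |
| $\mathtt{Triangle}$ | 1 | $\mathtt{Collider}(a)$, $\mathtt{Collider}(b)$, $\mathtt{Collider}(c)$ |
| $\mathtt{Evans}(a)$ | 1 | $\mathtt{Instrumental}(bac)$, $\mathtt{Instrumental}(cab)$ |
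| $\mathtt{Instrumental}(bac)$, $\mathtt{Instrumental}(cab)$ | 1, 1 | $\mathtt{Fork}(a)$, $\mathtt{Collider}(a)$ |
| $\mathtt{Instrumental}(abc)$ | 3 | $\mathtt{Fork}(b)$, $\mathtt{Collider}(b)$ |
| $\mathtt{Fork}(a)$, $\mathtt{Collider}(a)$ | 5, 1 | $\mathtt{Pair}(ab)$, $\mathtt{Pair}(ac)$ |
| $\mathtt{Fork}(b)$, $\mathtt{Collider}(b)$ | 3, 3 | $\mathtt{Pair}(ab)$, $\mathtt{Pair}(bc)$ |
| $\mathtt{Collider}(c)$ | 9 | $\mathtt{Pair}(ac)$, $\mathtt{Pair}(bc)$ |
| $\mathtt{Pair}(ab)$, $\mathtt{Pair}(ac)$, $\mathtt{Pair}(bc)$ | 3, 3, 3 | $\mathtt{Factorizing}$ |
| $\mathtt{Factorizing}$ | 1 | none |

Part 2 is the theorem of Ref. [1, Sections 3.3 and 6]. There, $\mathtt{Fork}(b)$ is called `Chain`, and $\mathtt{Pair}(ab)$ is called `Factorizing AB|C`.

## 4 A Rule for Establishing Observational Dominance

**Lemma 1 (Link exchange; a special case of Ref. [2, Proposition 6.1]).** *Suppose that an mDAG has the link $u\to v$, that every parent of $u$ is a parent of $v$, and that the only face containing $u$ is $\{u\}$. Then replacing this link by $u\leftrightarrow v$ or by $u\Rightarrow v$ gives an observationally equivalent mDAG.*

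*Proof.* Call the three mDAGs $G_\to$, $G_\leftrightarrow$ and $G_\Rightarrow$. We show that $G_\to\succeq G_\Rightarrow\succeq G_\leftrightarrow\succeq G_\to$. The middle relation is the deletion of an arrow.

For the first relation, take a model on $G_\Rightarrow$ in the form (1). Let $\lambda$ be the source of $\{u,v\}$, let $z$ be the values of the parents of $u$, and let $y$ be the inputs of $v$ other than $x_u,z,\lambda$. Then $\lambda$ enters (1) only through

$$
K=\sum_\lambda p(\lambda)\,p_u(x_u\mid z,\lambda)\,p_v(x_v\mid x_u,z,y,\lambda).
$$

The sum of $K$ over $x_v$ is a conditional distribution $q_u(x_u\mid z)$ that does not involve $y$. By the chain rule, $K=q_u(x_u\mid z)\,q_v(x_v\mid x_u,z,y)$ for some conditional distribution $q_v$. This gives a model on $G_\to$ with the same distribution.

For the last relation, take a model on $G_\to$ and move the singleton source of $u$ to the face $\{u,v\}$. Now $v$ has every input of $u$. It can compute $X_u$ itself and does not need the arrow. ∎

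## 5 Four Tests for Establishing Observational Nondominance

**Lemma 2 (Four nondominances).** *For every ordering $(u,w,v)$ of the three nodes:*

- (i) *if $u$ and $w$ are not linked in $G$, then $G\not\succeq\mathtt{Pair}(uw)$;*
- (ii) $\mathtt{Triangle}\not\succeq\mathtt{Fork}(w)$;
- (iii) $\mathtt{Fork}(w)\not\succeq\mathtt{Collider}(w)$;
- (iv) $\mathtt{Instrumental}(vwu)\not\succeq\mathtt{Instrumental}(uwv)$.

*Proof.* Let $r,s\in\{0,1\}$ be independent fair bits. In the four cases, take $(X_u,X_w,X_v)$ to be

$$
\text{(i) }(r,\,r,\,0),\qquad \text{(ii) }(r,\,r,\,r),\qquad \text{(iii) }(r,\,rs,\,s),\qquad \text{(iv) }(r,\,rs,\,s-rs).
$$

Each distribution is realized by the mDAG on the right of the corresponding statement. In (ii), both $u$ and $v$ copy $X_w$. In the other cases, $r$ is the source of $\{u,w\}$, and $s$, where it appears, is the source of $\{w,v\}$. In (iv), the node $v$ outputs $s-X_w$.

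Suppose that the mDAG on the left realized the same distribution.

(i) Substitute the constant $0$ for $X_v$ wherever it is an input. Then $X_u$ and $X_w$ are functions of disjoint sets of sources, so they are independent. But they are the same fair bit.

(ii) Discard the values of each source that have probability zero. By independence, $X_u=X_w=X_v$ then holds for every assignment of values to the sources. For each source there is a node that does not read it, so changing one source never changes the common value. That value is therefore constant, whereas it should be a fair bit.

(iii) In $\mathtt{Fork}(w)$, the variables $X_u$ and $X_v$ are independent given $X_w$, by (1). But given $X_w=0$, the events $X_u=1$ and $X_v=1$ are each possible and never occur together.

(iv) In $v\leftrightarrow w\Rightarrow u$ we have $X_u=f(X_w,\mu)$, where $\mu$ lists the sources read by $u$ and is independent of $X_v$. The event $X_v=1$ has positive probability and forces $X_u=X_w=0$, so it forces $f(0,\mu)=0$. By independence, $f(0,\mu)=0$ with probability one. But $(X_u,X_w)=(1,0)$ has probability $1/4$. ∎

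## 6 Deriving the Observational Partial Order

We now prove Theorem 1.

### 6.1 Observational Dominances

We first show that every three-node mDAG $G$ is equivalent to a representative.

**At most one link.** With no link, $G$ is $\mathtt{Factorizing}$. By Lemma 1, a single link between $u$ and $w$ can be turned into $u\leftrightarrow w$, so $G\cong\mathtt{Pair}(uw)$. It can also be turned into $u\to w$, so it allows every distribution of $(X_u,X_w)$.

**Two links.** Let $w$ be the *centre*, the node linked to both of the others, $u$ and $v$. The link between $w$ and an end $e\in\{u,v\}$ is of one of three kinds:

$$
\textit{outward: } w\to e;\qquad \textit{double: } w\Rightarrow e;\qquad \textit{inward: } e\to w,\ \ e\leftrightarrow w,\ \text{ or } e\Rightarrow w .
$$

Suppose that some link is outward, say $w\to v$. The realizable distributions are then the products $P(x_u,x_w)\,p_v(x_v\mid x_w)$, where $P(x_u,x_w)$ is arbitrary by the previous case. These are exactly the distributions in which $X_u$ and $X_v$ are independent given $X_w$. Hence $G\cong\mathtt{Fork}(w)$.

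Otherwise, turn each inward link into $\leftrightarrow$. Lemma 1 allows this because its end has no parent and no other link. The result is $\mathtt{Collider}(w)$, an $\mathtt{Instrumental}$, or $\mathtt{Evans}(w)$, according to whether zero, one or two links are double.

**Three links.** If $G$ has no arrows, it is $\mathtt{Triangle}$ or $\mathtt{Saturated}$. The latter realizes every distribution, since its common source can carry all three outcomes.

If $G$ has an arrow, choose a parentless node $u$ that has a child, and an ordering $(u,v,w)$ with which $G$ is consistent. The complete DAG in this ordering realizes every distribution, by the chain rule. Replace by $\leftrightarrow$ each of its arrows that $G$ lacks, dealing with $v\to w$ first. Lemma 1 applies to $v\to w$ because the only parent of $v$ is a parent of $w$. At most one arrow out of $u$ then needs replacing, and Lemma 1 applies to it because $u$ has no parent and lies only in the face $\{u\}$. The resulting mDAG still realizes every distribution, and all of its arrows and faces belong to $G$. Hence $G\cong\mathtt{Saturated}$.

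Next, $H\le G$ implies $G\succeq H$. This is clear when $G$ is $\mathtt{Saturated}$. Every other relation in (2) is a deletion of arrows or faces, once $\mathtt{Fork}(w)$ is written in its equivalent form $u\leftrightarrow w\to v$.

### 6.2 Observational Nondominances

Conversely, let $G$ and $H$ be representatives with $G\succeq H$. By Section 6.1, $G$ dominates every representative below $H$. We show that $H\le G$.

Every representative in which $u$ and $w$ are linked lies at or above $\mathtt{Pair}(uw)$. So, by Lemma 2(i), every pair linked in $H$ is linked in $G$. This gives $H\le G$ when $H$ has at most one link. Assume now that $H$, and therefore $G$, has at least two links.

If $G=\mathtt{Saturated}$, there is nothing to prove. If $G=\mathtt{Triangle}$, then by (ii) no $\mathtt{Fork}$ lies at or below $H$. So $H$ is a $\mathtt{Collider}$ or $\mathtt{Triangle}$, and $H\le G$.

Otherwise, $G$ and $H$ are both among the five representatives with the same centre $w$.

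- If $G=\mathtt{Collider}(w)$, then $\mathtt{Triangle}\succeq H$, so $H=G$ by the preceding paragraph.
- If $G=\mathtt{Fork}(w)$, then (iii) excludes $\mathtt{Collider}(w)$ and everything above it, so $H=G$.
- If $G=\mathtt{Instrumental}(vwu)$, then (iv) excludes $\mathtt{Instrumental}(uwv)$ and $\mathtt{Evans}(w)$. The other three are $\le G$.
- If $G=\mathtt{Evans}(w)$, then all five are $\le G$.

Since $\le$ is antisymmetric, distinct representatives are inequivalent. This proves part 1.

### 6.3 Restriction to a Fixed Nodal Ordering

Under the ordering $(a,b,c)$, each pair of nodes has three possible links. There is one mDAG with no link, and there are three in each $\mathtt{Pair}$ class.

With two links, an end that precedes the centre has three possible links, all inward. An end that follows the centre has one possible link of each kind. Section 6.1 therefore gives the following classes.

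- Centre $c$: nine mDAGs in $\mathtt{Collider}(c)$.
- Centre $b$: three in each of $\mathtt{Fork}(b)$, $\mathtt{Collider}(b)$ and $\mathtt{Instrumental}(abc)$.
- Centre $a$: five in $\mathtt{Fork}(a)$, and one in each of the other four classes with centre $a$.

With three links, there are $3^3$ mDAGs without the face $\{a,b,c\}$ and $2^3$ with it. One of these is $\mathtt{Triangle}$, and the other 34 are equivalent to $\mathtt{Saturated}$.

Restricting $\le$ to these fifteen classes gives the last column of the table. This proves part 2. ∎

## 7 Conclusion

The class of a three-node mDAG can be read directly from its links and facets. One exchange of links accounts for every equivalence, and four test distributions account for every nondominance. The tests are binary, so the order is the same for each fixed choice of visible cardinalities that are all at least two.

Ref. [1] also reports partial results for four nodes, obtained by computer enumeration. We have not rederived those counts. Appendix B does give a short proof of the strongest rule introduced there for that enumeration.

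## Appendix A: The Classes with Inequality Constraints

An mDAG is *algebraic* if, for every choice of visible cardinalities, its realizable distributions are exactly the probability distributions satisfying some system of polynomial equations. Ref. [1] obtains the following result from a general theorem of Evans [11]. The individual nonalgebraic cases go back to Refs. [2, 7, 8].

**Proposition 1 (Nonalgebraic classes).** *The nonalgebraic classes are exactly those of type $\mathtt{Instrumental}$, $\mathtt{Evans}$ and $\mathtt{Triangle}$. In particular, five of the fifteen classes in Theorem 1 are nonalgebraic.*

*Proof.* By Section 6.1, each of the other classes is described by independence or conditional independence relations, which are polynomial equations. For $\mathtt{Collider}(w)$, use the equivalent form $u\to w\leftarrow v$. It realizes exactly the distributions in which $X_u$ and $X_v$ are independent.

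By Lemma 2(i) and (ii), each of the three listed types fails to realize some binary distribution. A polynomial that vanishes on a nonempty open subset of the simplex vanishes on all of it. It therefore suffices to show that these types realize every distribution $P$ on $\{\pm1\}^3$ that is close to uniform.

For $\mathtt{Instrumental}(uwv)$, and hence for $\mathtt{Evans}(w)$, use the equivalent form $u\to w\Rightarrow v$. Draw $X_u$ from its marginal under $P$. Let the source of $\{w,v\}$ be a pair $(s,t)$ of independent fair signs. Put $X_v=s$ if $X_w=+1$, and $X_v=t$ otherwise. Given $X_u=x$, write $Q(y,z)=P(X_w=y,X_v=z\mid X_u=x)$ and $Q(y)=\sum_zQ(y,z)$. Let $X_w$ take the values $+1$ and $-1$ with the respective probabilities

$$
2Q(+,s)-2Q(-,t)+Q(-)\qquad\text{and}\qquad 2Q(-,t)-2Q(+,s)+Q(+).
$$

These sum to one and are close to $1/2$. The first averages over $t$ to $2Q(+,s)$, and the second averages over $s$ to $2Q(-,t)$. Hence the model realizes $P$.

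For $\mathtt{Triangle}$, put fair signs $\alpha,\beta,\gamma$ on $\{b,c\},\{a,c\},\{a,b\}$ respectively. Given these signs, draw $X_a,X_b,X_c$ independently with the means

$$
m_a+k_1\gamma+k_2\beta+k_4\beta\gamma,\qquad m_b+\tfrac13\gamma+k_3\alpha,\qquad m_c+\tfrac13(\alpha+\beta).
$$

These lie in $[-1,1]$ when the seven parameters are small. The resulting distribution has means $m_a,m_b,m_c$. Its covariances for the pairs $ab,ac,bc$ are $k_1/3,\,k_2/3,\,k_3/3$, and its mixed third central moment is $k_4/9$. These seven moments determine a distribution on $\{\pm1\}^3$, depend continuously on it, and vanish at the uniform distribution. So every nearby distribution is realized. ∎

## Appendix B: A Short Proof of Strong Facet-Adding

This rule holds for any number of nodes and contains the Weak and Moderate Facet-Adding rules of Ref. [1]. It has since been applied in Ref. [12]. We keep the idea of Bayesian updating from Ref. [1], but apply it directly to the factors of (1). This removes the need for the decomposition over ancestors, the d-separation argument and the exogenization step used there.

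**Proposition 2 (Strong Facet-Adding [1]).** *Let $C_1,\dots,C_n$ and $D$ be faces of an mDAG $G$, with $D$ disjoint from $C=\bigcup_iC_i$. Suppose that:*

1. *$C\cup\mathrm{pa}(C)\subseteq\mathrm{pa}(d)$ for every $d\in D$;*
2. *every facet that meets $C$ and is contained in no $C_i$ contains $D$.*

*Let $G'$ be obtained from $G$ by adding the sets $C_i\cup D$, and their nonempty subsets, as faces. Then $G\cong G'$.*

*Proof.* Only $G\succeq G'$ needs proof. Take a model on $G'$ in the form (1). After merging sources, we may assume that there is one source $\ell_i$ on each $C_i\cup D$, and that every other source sits on a facet of $G$ contained in no $C_i$. Put $\ell=(\ell_1,\dots,\ell_n)$.

Let $t$ list $x_C$, $x_{\mathrm{pa}(C)}$ and the values of those other sources that are read by some node of $C$. By conditions 1 and 2, every $d\in D$ has all of $t$ among its inputs. The product $p(\ell)\prod_{c\in C}p_c(x_c\mid\cdots)$ depends only on $t$ and $\ell$. Write it as $h(t)\,r_t(\ell)$, where $h(t)$ is its sum over $\ell$ and $r_t$ is a probability distribution, chosen arbitrarily if $h(t)=0$. Then $\ell$ enters (1) only through

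$$
h(t)\,\sum_\ell r_t(\ell)\prod_{d\in D}p_d(x_d\mid\cdots,\ell). \tag{3}
$$

Now define a model on $G$. Place $\ell_i$ on the face $C_i$. On the face $D$, place a new source consisting of a table $(T_t)_t$ whose entries are independent, with $T_t$ distributed as $r_t$. Each $d\in D$ finds $t$ among its inputs and uses $T_t$ in place of $\ell$. Everything else is unchanged.

Fix $x$ and the values of the other sources, and hence $t$. In the new model, summing over $\ell$ gives $h(t)$, and summing over the table gives the remaining factor in (3). The two models therefore have the same distribution. ∎
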